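\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{RR}}

\begin{document}
\title{Maximizing Submodular Functions Deterministically by Taking Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor [2015] showed that a non-negative submodular function can be maximized deterministically to within a factor of $\frac25-\epsilon$, using recursive local search. Buchbinder and Feldman [SODA'16] then reached the optimal factor $\frac12$, by maintaining a distribution over partial solutions and updating it with extreme points of linear programs.

This paper gives a short, self-contained proof of the theorem of Dobzinski and Mor. We run $15$ copies of the double greedy algorithm. When some copies have no clear preference between adding and dropping an element, the two options take turns picking among these copies. The best copy is a $\frac25$-approximation, and the algorithm makes $30m+2$ value queries on $m$ elements.
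\end{abstract}

\section{Introduction}

Let $M$ be a set of $m$ elements. A function $f:2^M\to\mathbb R$ is \emph{submodular} if all $S,T\subseteq M$ satisfy
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T).$$
Write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. In this notation, submodularity says that
$$f(S+u)-f(S)\ge f(T+u)-f(T)\qquad\text{whenever } S\subseteq T\subseteq M-u.$$
Given a non-negative submodular function,\footnote{The algorithm sees $f$ only through value queries: it names a set $S$ and is told $f(S)$.} we look for a set whose value is close to that of a maximizer $\OPT$. Maximum cut in directed and undirected graphs are the standard examples.

Feige, Mirrokni and Vondr\'ak \cite{FMV} gave a deterministic $(\frac13-\epsilon)$-approximation, and proved that any constant ratio above $\frac12$ requires exponentially many queries. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS12} achieves $\frac12$ with randomization and $\frac13$ without it. Dobzinski and Mor \cite{DM} were the first to beat $\frac13$ deterministically. They obtained $\frac25-\epsilon$ by combining approximate local maxima over two levels of recursion. Their Theorem~1.1 states a bound of $O(\frac1\epsilon m\log m)$ queries, and their Theorem~2.3 a bound of $O(\frac1\epsilon m^2\log m)$.

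Soon afterwards, Buchbinder and Feldman \cite{BF} derandomized double greedy and obtained $\frac12$ with $O(m^2)$ queries. Theirs is the simplest earlier proof we know of a deterministic ratio of at least $\frac25$, and the closest to ours. It keeps an explicit distribution over the states of double greedy. For each element it sets up a linear program, shows by means of the randomized algorithm that the program is feasible, and splits the states according to an extreme point, so that the support grows slowly. A faster variant gives $\frac12-\epsilon$ with $O(m/\epsilon)$ queries (see \cite[Lemma~4]{LZ} for a statement).\footnote{Our comparison is with the arXiv version of \cite{BF}, which proves the quadratic bound and proposes to speed the algorithm up by avoiding splits that create states of low probability. We have not seen the analysis of the faster variant, and claim no priority for the use of Claim~\ref{cl-disjoint} to absorb a rounding error.}

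We give a simpler proof of the theorem of Dobzinski and Mor, in a form that implies both of their statements:

\begin{theorem}\label{thm-intro}
A non-negative submodular function on $m$ elements can be maximized to within a factor of $\frac25$ by a deterministic algorithm that makes at most $30m+2$ value queries.
\end{theorem}

The contribution is the proof, since a ratio of $\frac25$ with $O(m)$ queries also follows from the faster variant above. The algorithm runs a fixed number of copies of double greedy and treats each element as follows:
\begin{enumerate}
\item A copy that prefers adding to dropping, or the reverse, by a factor of $2$ follows its preference.
\item ``Add'' and ``drop'' take turns picking the other copies, each choosing the copy in which it gains most.
\end{enumerate}
There is no local search or recursion, and there is no distribution, linear program or fractional solution to round. Copies are never split or weighted. The analysis consists of three short claims, each proved by adding linear inequalities. The price is that with more copies our bound tends to $\frac37$ rather than $\frac12$.

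Several ingredients are borrowed, although we prove everything we use. Double greedy and its analysis through a hybrid of the optimum and the current solution are from \cite{BFNS12}. Running several states together, and comparing gain with loss only in total, is the idea of \cite{BF}; the inequalities of Claim~\ref{cl-turns} are weakened forms of the constraints of their linear program. Their proof here is the folklore argument that round robin is envy-free up to one item (see, e.g., \cite{CKMPSW}). Claim~\ref{cl-disjoint} is a special case of \cite[Lemma~2.2]{BFNS14}, and is familiar from algorithms that build disjoint greedy solutions, such as \cite{HCCW}. What we add is the observation that round robin over the copies can replace the linear program. We do not know how few copies suffice for $\frac25$.

\section{A $\frac25$-Approximation by Round Robin}

Subsection~\ref{sub-warm} explains where the rule comes from. The algorithm and its proof start in Subsection~\ref{sub-alg} and do not rely on that discussion.

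\subsection{Warm-Up: Why Several Copies Help}\label{sub-warm}

Double greedy starts with $X=\emptyset$ and $Y=M$. It either adds each element to $X$, gaining some amount $a$, or drops it from $Y$, gaining some amount $b$. The analysis edits $\OPT$ to agree with each decision. A wrong drop costs the edited optimum at most $a$, and a wrong addition costs it at most $b$. Choosing the larger of $a$ and $b$ makes the gain at least the cost, which yields $\frac13$. A gain of $\frac32$ times the cost would yield $\frac37$.

Thus only the case $a\approx b$ is a problem. If two copies both see $a=b=1$, they can make opposite decisions: together they gain $2$, and only one of them is wrong. When the copies see numbers of different sizes, taking turns balances them in the same way, except that nothing offsets the first pick. We excuse that pick by inserting the element into the optimum against which that one copy is measured. With $k$ copies, all these insertions together cost only a $\frac1k$ fraction of the optimum on average.

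\subsection{The Algorithm}\label{sub-alg}

The parameter $k\ge1$ is the number of copies. Ties are broken by index.

\subsubsection*{$\ALG_k(f,M)$:}
\begin{enumerate}
\item For each copy $j\in\{1,\dots,k\}$, set $X_j=\emptyset$ and $Y_j=M$.
\item For each $u\in M$ in turn, divide the copies into two groups $A$ and $B$ and update them:
\begin{enumerate}
\item Compute $a_j=f(X_j+u)-f(X_j)$ and $b_j=f(Y_j-u)-f(Y_j)$ for every $j$.
\item If $a_j\ge2b_j$, put $j$ in $A$. Otherwise, if $b_j\ge 2a_j$, put $j$ in $B$. Otherwise, call $j$ \emph{torn}.
\item The groups alternate, $A$ first, until no torn copy remains: $A$ picks a remaining torn copy with the largest $a_j$, and $B$ picks one with the largest $b_j$. The first pick of $A$, if there is one, is the \emph{leader} of $u$.
\item Add $u$ to $X_j$ for all $j\in A$. Drop $u$ from $Y_j$ for all $j\in B$.
\end{enumerate}
\item Return the most valuable of $X_1,\dots,X_k$.
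\end{enumerate}

\begin{theorem}\label{thm-main}
For every non-negative submodular $f$, the algorithm $\ALG_k(f,M)$ makes at most $2km+2$ value queries and returns a set of value at least $\frac37\left(1-\frac1k\right)f(\OPT)$.
\end{theorem}

Theorem~\ref{thm-intro} is the case $k=15$, as $\frac37\cdot\frac{14}{15}=\frac25$.

\subsection{Proof of Theorem~\ref{thm-main}}

The algorithm queries $f(\emptyset)$ and $f(M)$, and then two sets per copy and element. This gives the query bound.

For the ratio, let $D_j$ be the set of all elements whose leader, over the entire run, is $j$. The sets $D_1,\dots,D_k$ are fixed and pairwise disjoint. At each point of the run define
$$H_j=(\OPT\cup D_j\cup X_j)\cap Y_j,\qquad\quad
\Phi=\sum_{j=1}^k\Big(f(X_j)+f(Y_j)+\tfrac32 f(H_j)\Big).$$
So $H_j$ agrees with $X_j$ on the processed elements and with $\OPT\cup D_j$ on the rest. For a set $C$ of copies, write $a(C)=\sum_{j\in C}a_j$ and $b(C)=\sum_{j\in C}b_j$. We prove the following claims in Subsection~\ref{sub-proofs}; the first is used to prove the second.

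\begin{claim}[taking turns]\label{cl-turns}
In any iteration, let $A^-$ be $A$ with the leader, if any, removed. Then
$$a(A)+b(B)\ge\tfrac32\,a(B)\qquad\text{and}\qquad a(A)+b(B)\ge\tfrac32\,b(A^-).$$
\end{claim}

\begin{claim}\label{cl-potential}
No iteration decreases $\Phi$.
\end{claim}

\begin{claim}\label{cl-disjoint}
$\sum_{j=1}^k f(\OPT\cup D_j)\ge(k-1)f(\OPT)$.
\end{claim}

At the start $H_j=\OPT\cup D_j$, and at the end $H_j=X_j=Y_j$. By Claims~\ref{cl-potential} and~\ref{cl-disjoint} and non-negativity, the final sets satisfy
$$\tfrac72\sum_{j=1}^k f(X_j)=\Phi_{\rm end}\ge\Phi_{\rm start}\ge\tfrac32\,(k-1)f(\OPT).$$
The best of them therefore has value at least $\frac37\cdot\frac{k-1}{k}f(\OPT)$. \qed

\subsection{Proofs of the Claims}\label{sub-proofs}

We begin with an observation. Just before $u$ is processed we have $u\in Y_j$ and $X_j\subseteq H_j-u\subseteq Y_j-u$, so submodularity gives
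\begin{equation}\label{eq-sandwich}
a_j\ \ge\ f(H_j+u)-f(H_j-u)\ \ge\ -b_j.
\end{equation}

\subsubsection{Proof of Claim~\ref{cl-turns} (taking turns)}

A copy $j\in A$ that is not torn has $a_j\ge2b_j$, and $a_j\ge-b_j$ by \eqref{eq-sandwich}. Hence $a_j\ge\max(0,\frac32b_j)$, so in both inequalities this copy contributes at least as much to the left side as to the right. The same holds for a copy $j\in B$ that is not torn, since then $b_j\ge\max(0,\frac32a_j)$. We may thus discard these copies and assume that all copies are torn.

A torn copy has $a_j>\frac12b_j$ and $b_j>\frac12a_j$, so both numbers are positive. Each pick of $B$ was available to $A$ one turn earlier, which gives $a(A)\ge a(B)$. Each pick of $A$ other than the leader was available to $B$ one turn earlier, which gives $b(B)\ge b(A^-)$. Adding $b(B)\ge\frac12a(B)$ to the former and $a(A)\ge\frac12b(A^-)$ to the latter proves the claim. \qed

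\subsubsection{Proof of Claim~\ref{cl-potential}}

Processing $u$ raises $\sum_j(f(X_j)+f(Y_j))$ by $a(A)+b(B)$. It can change $H_j$ only at $u$, and afterwards $u\in H_j$ exactly when $j\in A$.
\begin{itemize}
\item If $u\in\OPT$, then $u$ was in every $H_j$, and it leaves those with $j\in B$. By \eqref{eq-sandwich}, $\sum_jf(H_j)$ falls by at most $a(B)$.
\item If $u\notin\OPT$, then $u$ was in $H_j$ exactly when $j$ is its leader, and it enters those with $j\in A^-$. By \eqref{eq-sandwich}, $\sum_jf(H_j)$ falls by at most $b(A^-)$.
\end{itemize}
In either case Claim~\ref{cl-turns} shows that the rise is at least $\frac32$ times the fall. \qed

\subsubsection{Proof of Claim~\ref{cl-disjoint}}

Let $U_j=\OPT\cup D_1\cup\dots\cup D_j$. The sets $D_j$ are disjoint, so for $j=2,\dots,k$ submodularity gives
$$f(U_{j-1})+f(\OPT\cup D_j)\ge f(U_j)+f(\OPT).$$
Summing these inequalities yields $\sum_{j=1}^kf(\OPT\cup D_j)\ge f(U_k)+(k-1)f(\OPT)$, and $f(U_k)\ge0$. \qed

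\end{document}
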